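# Crowdsourcing via Pairwise Co-occurrences: The Worst-Case Convergence Rate of Identifiable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim, Fu, Kargas and Huang showed that pairwise co-occurrences of annotator responses identify the Dawid-Skene model when the confusion matrices are sufficiently scattered. Their motivation was that pairs need fewer samples than triples. We ask how much of this advantage survives when the scattering condition is weakened to identifiability itself. For $K$ classes and any number $M\ge3$ of annotators, the worst convergence rate of an identifiable full-rank model from $N$ doubly labeled items is
$$N^{-2^{-\Theta(K^2)}}.$$
The lower bound holds with three annotators whose confusion matrices are arbitrarily close to the identity, and it allows adaptive dispatch. Triply labeled items estimate the same models at rate $N^{-1/2}$. We also show that exact sufficient scattering gives rate $N^{-1/2}$ from pairs. An arbitrarily small relaxation of that condition therefore admits essentially the worst possible behavior. The construction also gives unique nonnegative matrix factorizations with the same instability.

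## 1 Introduction

**Background.** Crowdsourcing systems must learn how reliable their annotators are without seeing true labels. In the Dawid-Skene model [2], this means estimating one confusion matrix per annotator and a class prior. Tensor methods do so from the joint responses of three annotators [3, 4]. Ibrahim et al. [1] proposed using pairs instead, because pairs are observed more often and their joint distributions are easier to estimate.

Pairs determine a full-rank model only up to a rotation, which nonnegativity must then exclude. The sufficiently scattered condition in [1] ensures that it does. This condition is not necessary, and the analysis of random crowds in [1] establishes only an $\varepsilon$-approximate version of it. One might hope that accurate co-occurrences give comparably accurate parameters whenever the model is identifiable and approximately scattered. We show that this fails by essentially the largest margin that algebra permits.

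**Contributions.** We study the exponent $\lambda$ for which a co-occurrence error $\rho$ permits a parameter error of order $\rho^{1/\lambda}$.

- We construct identifiable models with $\lambda\ge2^{cK^2}$, using three nearly perfect annotators and a uniform prior (Theorem 1).
- We show that every identifiable full-rank model has $\lambda\le4^{K^2}$, and that sufficiently scattered models obey a linear error bound (Theorem 2).
- We turn these bounds into convergence rates (Corollary 1).
- We extend the example to the two-group dispatch of [1] and to ordinary nonnegative matrix factorization (NMF) (Theorem 3).

The construction is the main contribution. Three confusion matrices have only $3K^2$ entries, and the example doubles the exponent once per constant number of entries.

## 2 Background

**The Dawid-Skene Model.** An item has a hidden label $Y\in\{1,\dots,K\}$ with distribution $d$. Given $Y=k$, the annotators respond independently, and annotator $m$ responds $i$ with probability $A_m(i,k)$. Items are independent. A *model* is a tuple $\theta=(A_1,\dots,A_M,d)$ of column-stochastic matrices and a probability vector. Its co-occurrences are
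$$R_{m,\ell}=A_mDA_\ell^\top,\qquad D=\operatorname{Diag}(d),\quad m\ne\ell .$$
We call $\theta$ *regular* if $D$ and all $A_m$ are invertible, as assumed in [1].

**Prior Art.** A nonnegative matrix $H$ is sufficiently scattered if
$$Hz\ge0\quad\Longrightarrow\quad \mathbf 1^\top z\ge\|z\|_2, \tag{1}$$
with equality only for multiples of coordinate vectors [6]. Theorem 3 of [1] gives identifiability when two disjoint groups of annotators each have a sufficiently scattered stack of confusion matrices. Ibrahim and Fu [5] reduced this to one stack by imputing missing co-occurrences. They also analyzed noise under additional sparsity and initialization assumptions.

For NMF, Laurberg et al. [7] showed that uniqueness implies continuity under perturbation, without giving a rate. Barbarino, Gillis and Saha [8] proved explicit square-root error bounds for minimum-volume NMF under an expanded scattering condition, and linear bounds near separability.

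The closest negative result we know is due to Krone and Kubjas [9], who exhibit a unique NMF that is not infinitesimally rigid. We know of no earlier lower bound that grows with $K$ on the stability exponent of a unique full-rank factorization. Shitov's universality theorem [10] describes exact solution sets and does not cover inner dimension equal to rank. For comparison, the corresponding exponent for strongly identifiable one-parameter mixtures grows only linearly with the number of components [11].

Our construction borrows several ideas. Repeated squaring is the classical source of large exponents in polynomial and semidefinite systems [12, 13]. Strassen [14] showed that one $n\times n$ matrix product contains order $n^2$ scalar products in a limiting sense. We also use the symmetries of clock-and-shift matrices [15], the three-distance theorem [16], and the incidence matrix of a square, familiar from nonnegative rank [17].

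## 3 Proposed Construction

**Problem Formulation.** For an array $X$, let $|X|$ be its largest absolute entry and $\|X\|$ the sum of its absolute entries. Define
$$\operatorname{dist}(\theta,\theta')=\min_\Pi\max\Big\{|\Pi^\top d-d'|,\ \max_m|A_m\Pi-A'_m|\Big\},$$
$$\operatorname{gap}(\theta,\theta')=\max_{m\ne\ell}\|R_{m,\ell}-R'_{m,\ell}\|,$$
where $\Pi$ ranges over permutation matrices. A model $\theta$ is *identifiable* if $\operatorname{gap}(\theta,\theta')=0$ implies $\operatorname{dist}(\theta,\theta')=0$.

**Definition 1.** The *stability exponent* $\lambda(\theta)$ of an identifiable model is the infimum of those $\lambda>0$ for which some constant $C$ satisfies
$$\operatorname{dist}(\theta,\theta')^\lambda\le C\operatorname{gap}(\theta,\theta')\quad\text{for all models }\theta'. \tag{2}$$

The constant may depend on $\theta$, so poor conditioning alone cannot produce a large exponent.

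**Definition 2.** A model is *$\varepsilon$-accurate* if its prior is uniform and $\|A_m-I\|\le\varepsilon$ for every $m$.

In such a model, every annotator meets the good-annotator hypothesis of [1, Theorem 1] for every class. Each confusion matrix is also $\varepsilon$-sufficiently scattered on its own, in the sense of [1, Definition 2], since its rows lie within $\varepsilon$ of those of $I$.

**Theorem 1.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, $M\ge3$, $0<\varepsilon\le1/8$, and $\Lambda=2^{cK^2}$. There exist $\xi_0>0$ and regular, identifiable, $\varepsilon$-accurate models $\theta_\xi$, $0\le\xi\le\xi_0$, such that*
$$\operatorname{dist}(\theta_0,\theta_\xi)\ge\xi/8,\qquad \operatorname{gap}(\theta_0,\theta_\xi)\le(2\xi)^{\Lambda}.$$
*In particular, $\lambda(\theta_0)\ge2^{cK^2}$.*

The two inequalities and identifiability persist, with a smaller $\xi_0$, after adding any finite set of annotators with strictly positive invertible confusion matrices. Thus recruiting annotators with random positive confusion matrices, in the spirit of [1, Theorems 2 and 4], does not remove the instability.

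**Outline of the Construction.** The proof, in Sec. A, has three steps.

1. We design confusion matrices whose admissible rotations are the orthogonal matrices near $I$ that satisfy prescribed linear inequalities in each column. Each coefficient vector costs one row of a confusion matrix, so only $O(K)$ different vectors are available.
2. We make the orthogonality equations compute one matrix product.
3. We fit $\Theta(K^2)$ successive squarings $x_{t+1}\approx|x_t|^2$ into that product, using only $O(K)$ coefficient vectors. The $x_t$ are the coefficients of a matrix in the clock-and-shift basis. We order them along an eigendirection of the Fibonacci map, so that every unwanted cross term contains a later, much smaller variable.

The first variable of the chain moves the confusion matrices, while the co-occurrences depend only on the last.

## 4 Matching Upper Bound and Sample Complexity

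**Theorem 2.** *Let $M\ge3$, and let $\theta$ be regular and identifiable. Then (2) holds with $\lambda=4^{K^2}$. If $H=[A_1^\top,\dots,A_M^\top]^\top$ also satisfies (1), then (2) holds with $\lambda=1$.*

The first assertion is an application of Kollár's effective Łojasiewicz inequality; see Sec. B. The second covers the models of [1, Theorem 3] when all pairs are observed. Theorems 1 and 2 show that the largest stability exponent is $2^{\Theta(K^2)}$, uniformly in $M\ge3$.

**Corollary 1.**

*(a) Let $\theta$ be as in Theorem 2, and divide $N$ items evenly among the annotator pairs. Any global minimizer $\hat\theta$ of the criterion $\sum_{m<\ell}\mathrm{KL}(\hat R_{m,\ell}\,\|\,A_mDA_\ell^\top)$ of [1] satisfies*
$$\operatorname{dist}(\hat\theta,\theta)=O_P\big(N^{-1/(2\cdot4^{K^2})}\big).$$
*Under (1), the error is $O_P(N^{-1/2})$.*

*(b) Consider any procedure that sends each of $N$ items to a pair of annotators, chosen using the responses to earlier items, and then outputs $\hat\theta$. For all sufficiently large $N$, some model $\theta_\xi$ of Theorem 1 satisfies*
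$$\Pr\Big(\operatorname{dist}(\hat\theta,\theta_\xi)\ge\tfrac1{32}N^{-1/\Lambda}\Big)\ge\tfrac14 .$$

*(c) Let $M=3$ and $\varepsilon\le1/8$. If all three annotators label $N$ items, there is an estimator with $\mathbb E\operatorname{dist}(\hat\theta,\theta)\le8K^{5/2}N^{-1/2}$ for every $\varepsilon$-accurate $\theta$.*

The proof is in Sec. C. On one fixed family of identifiable models, reaching a small error $\delta$ takes $\Omega(\delta^{-2^{cK^2}})$ doubly labeled items but only $O(\delta^{-2})$ triply labeled items. The implied constants depend on $K$.

The example remains unique when the two factors are not required to be equal.

**Theorem 3.** *For $M=3$, the family in Theorem 1 can be chosen so that its stacked matrices $H_\xi\in\mathbb R_+^{3K\times K}$ have the following property. The rank-$K$ matrix $H_0H_0^\top$ has a unique NMF of inner dimension $K$, up to scaling and permutation, while*
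$$\|H_\xi H_\xi^\top-H_0H_0^\top\|\le9K(2\xi)^\Lambda,\qquad \min_\Pi|H_\xi-H_0\Pi|\ge\xi/8 .$$

Every column of $H_\xi$ sums to $3$, so the discrepancy is not a scaling effect. Two copies of the three annotators of $\theta_0$ form a crowd that is identifiable from cross-group pairs alone, which is the dispatch of [1, Theorem 3]. This crowd has the same instability. The proof is in Sec. D.

## 5 Conclusion

The sufficiently scattered condition gives pairwise co-occurrences a parametric convergence rate. Identifiability together with arbitrarily good approximate scattering guarantees only $N^{-2^{-\Theta(K^2)}}$, and no estimator or adaptive choice of pairs improves this in the worst case. The result is asymptotic and concerns specially constructed models. The constants $c$ and $K_0$ are not optimized, and $\xi_0$ depends on $K$ and $\varepsilon$.

---

# Supplementary Materials

## A Proof of Theorem 1

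### A.1 From Co-occurrences to Constrained Rotations

We begin with the standard rotation ambiguity; compare [5, 6].

**Lemma 1.** *Let $M\ge3$, and let $F_1,\dots,F_M$ be invertible real matrices. If a model $\theta'$ has $R'_{m,\ell}=F_mF_\ell^\top$ for all $m\ne\ell$, then $A'_mD'^{1/2}=F_mQ$ for one orthogonal $Q$ and all $m$.*

*Proof.* Put $Q_m=F_m^{-1}A'_mD'^{1/2}$. Then $Q_mQ_\ell^\top=I$ for $m\ne\ell$. Comparing any two indices with a third shows that all $Q_m$ are equal. Their common value is therefore orthogonal. ∎

Fix $U\in[-1,1]^{L\times n}$ and $K\ge10n+L$. For $\beta\in[-1,1]^{L\times n}$ and small $\gamma>0$, define
$$\mathcal O(\beta)=\{\Delta\in\mathbb R^{n\times n}:\ I+\Delta\text{ is orthogonal},\ |\Delta|\le\gamma,\ U\Delta+\beta\ge0\}.$$
We build annotators whose admissible rotations correspond to this set.

Split $\mathbb R^{4n}$ into $n$ blocks of length four. Let
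$$V=I_n\otimes\tfrac12(1,-1,-1,1)^\top,\qquad Q(\Delta)=(I_{4n}+V\Delta V^\top)\oplus I_{K-4n}.$$
Then $V^\top V=I$ and $\mathbf 1^\top V=0$. Hence $\mathbf 1^\top Q(\Delta)=\mathbf 1^\top$, and $Q(\Delta)$ is orthogonal whenever $I+\Delta$ is.

Let $W\in\mathbb R^{(K-4n)\times4n}$ consist of the following rows, padded with zero rows.

- *Pins.* For each block $j$, take four vectors supported on that block:
$$p_{j1}=(1,1,0,0),\quad p_{j2}=(0,0,1,1),\quad q_{j1}=(1,0,1,0),\quad q_{j2}=(0,1,0,1).$$
The pins span the orthogonal complement of the range of $V$.
- *Constraint rows.* Append the rows of $I$ and $-I$ to $U$, with all offsets equal to $\gamma$. For each of the resulting $L+2n$ rows $u^\top$, with offset row $b^\top$, take the vector $w$ whose block $j$ is
$$(b_j,\ 3,\ 3,\ 6-b_j+4u_j).$$

A constraint row satisfies $V^\top w=2u$. Thus block $j$ of $w^\top(I+V\Delta V^\top)$ is
$$(b_j,\ 3,\ 3,\ 6-b_j+4u_j)+(u^\top\Delta)_j\,(1,-1,-1,1). \tag{3}$$

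Set $B=(1-4n\gamma)I_{4n}+\gamma\mathbf 1\mathbf 1^\top$ and
$$\bar A_m=\begin{bmatrix}B&0\\0&I\end{bmatrix}\quad(m\ne2),\qquad
\bar A_2=\begin{bmatrix}B-\gamma\operatorname{Diag}(W^\top\mathbf 1)&0\\ \gamma W&I\end{bmatrix}.$$
These matrices have column sums one and equal $I+O(\gamma)$, uniformly in $\beta$. The matrix $\bar A_2$ may have negative entries. In estimates involving $\gamma$, implied constants may depend on $K$.

**Lemma 2.** *Given $0<\varepsilon\le1/8$, the following hold for all sufficiently small $\gamma$, uniformly in $\beta$.*

*(a) An orthogonal $Q$ satisfies $\bar A_mQ\ge0$ for all $m$ if and only if $Q=Q(\Delta)\Pi$ for some $\Delta\in\mathcal O(\beta)$ and permutation $\Pi$.*

*(b) If $\mathcal O(\beta)=\{\Delta\}$, the matrices $\bar A_mQ(\Delta)$ and the uniform prior form a regular, identifiable, $\varepsilon$-accurate model $\theta(\beta)$.*

*(c) If also $\mathcal O(\beta')=\{\Delta'\}$, then $\operatorname{dist}(\theta(\beta),\theta(\beta'))\ge|\Delta-\Delta'|/8$. Moreover, the matrices $A_mDA_\ell^\top$ of the two models differ by at most $|\beta-\beta'|$ in the norm $\|\cdot\|$, for all $m,\ell$, including $m=\ell$.*

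*Proof.* (a) Suppose $\bar A_mQ\ge0$ for all $m$. We repeatedly use the fact that orthogonal nonnegative vectors have disjoint supports.

The last $K-4n$ rows of $\bar A_1Q$ are orthonormal, and they are orthogonal to the first $4n$ rows. The first $4n$ rows have rank $4n$, so their supports cover at least $4n$ columns. Each of the last rows therefore occupies exactly one column. After permuting columns, $Q=Q_0\oplus I$. The inequality $\bar A_2Q\ge0$ then gives $WQ_0\ge0$.

Let $\tilde p_{ja},\tilde q_{jb}$ be the images of the pins under right multiplication by $Q_0$. They are nonnegative and have the same inner products as the pins. The $4n$ sets
$$\operatorname{supp}\tilde p_{ja}\cap\operatorname{supp}\tilde q_{jb}$$
are nonempty, because $p_{ja}\cdot q_{jb}=1$. They are pairwise disjoint, because distinct $p$'s are orthogonal and so are distinct $q$'s. Hence they are singletons covering all positions. Permute the columns so that each equals $\operatorname{supp}p_{ja}\cap\operatorname{supp}q_{jb}$. Every image now has the same support as its pin.

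Since $\tilde p_{j1}+\tilde p_{j2}=\tilde q_{j1}+\tilde q_{j2}$, the vectors $\tilde p_{ja}$ and $\tilde q_{jb}$ agree at their common position. Their product there is $1$, so both entries are $1$. Thus $Q_0$ fixes every pin. It follows that $Q_0=I+V\Delta V^\top$, where $I+\Delta=V^\top Q_0V$ is orthogonal. The first entries in (3) give $U\Delta+\beta\ge0$ and $|\Delta|\le\gamma$.

Conversely, let $\Delta\in\mathcal O(\beta)$ and $\Gamma=V\Delta V^\top$, so that $|\Gamma|\le\gamma/4$. The pins are fixed by $I+\Gamma$. The first entry in (3) is nonnegative, and the other three are at least $1-n\gamma$. Hence $W(I+\Gamma)\ge0$. Next,
$$B(I+\Gamma)=B+(1-4n\gamma)\Gamma \tag{4}$$
has all entries at least $3\gamma/4$ and diagonal entries $1-O(\gamma)$. The correction $\gamma\operatorname{Diag}(W^\top\mathbf 1)(I+\Gamma)$ is $O(\gamma)$ on the diagonal and $O(\gamma^2)$ elsewhere. So every $\bar A_mQ(\Delta)$ is nonnegative.

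(b) These matrices are nonnegative, have column sums one, and equal $I+O(\gamma)$. The model is therefore regular and $\varepsilon$-accurate. Its co-occurrences are $\bar A_m\bar A_\ell^\top/K$. By Lemma 1 and (a), any model with these co-occurrences satisfies
$$A'_mD'^{1/2}=K^{-1/2}\bar A_mQ(\Delta)\Pi .$$
Taking column sums gives $D'=I/K$, which proves identifiability.

(c) By (4), the first confusion matrices of the two models differ in some entry by $(1-4n\gamma)|\Delta-\Delta'|/4\ge|\Delta-\Delta'|/8$. A nonidentity permutation produces a difference of at least $1-2\varepsilon\ge3/4$. This proves the distance bound. The products $\bar A_m\bar A_\ell^\top/K$ depend on $\beta$ only through $\gamma W$, so they change by $O(\gamma)|\beta-\beta'|$. ∎

A *column constraint* is a linear equation or inequality in a single column of a matrix. Its coefficient vector is its *normal*. Row constraints are defined in the same way. One row of $U$ can impose an inequality with a given normal on any chosen set of columns. On the remaining columns we use offset $1$, which is inactive because $n\gamma\le1$. An equation takes two rows.

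### A.2 A Matrix Product Inside an Orthogonal Matrix

Let $n=9r$, and split $\Delta$ into $r\times r$ blocks $\Delta_{pq}$, $1\le p,q\le9$. Call $\{1,2\}$ and $\{3,4\}$ the two *sides*. Let $P$ be a diagonal $r\times r$ matrix with entries in $\{0,1\}$. Impose the following conditions.

- **(S1)** The principal submatrices on the block sets $\{1,2\}$, $\{3,4\}$ and $\{5,\dots,9\}$ are entrywise upper triangular.
- **(S2)** For $p,q\le4$, we have $\Delta_{p+4,q}=\Delta_{pq}$ if $p,q$ are on the same side, and $\Delta_{p+4,q}=-\Delta_{pq}$ otherwise.
- **(S3)** $\Delta_{31}=\Delta_{41}$, $\ \Delta_{32}=\Delta_{42}$, $\ \Delta_{14}=\Delta_{24}$, $\ \Delta_{91}=P\Delta_{31}$, $\ \Delta_{93}=P\Delta_{23}$, and $\Delta_{92}=\Delta_{94}=0$.
- **(S4)** The diagonal entries of $\Delta$ are nonpositive.

These are column constraints with $O(r)$ normals. Condition (S4) is automatic when $I+\Delta$ is orthogonal, and it is needed only in Sec. D.

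**Lemma 3.** *If $I+\Delta$ is orthogonal and (S1)–(S4) hold, then $Z=\Delta_{31}^\top$ satisfies*
$$\Delta_{23}=-Z,\qquad \Delta_{13}=ZPZ-Z. \tag{5}$$
*There is a neighborhood of $0$ in which every sufficiently small $Z$ arises from exactly one such $\Delta$. This solution $\Delta(Z)$ is continuous, and $\Delta(0)=0$.*

*Proof.* Take block $(p,q)$ of $\Delta^\top+\Delta+\Delta^\top\Delta=0$, with $p\in\{1,2\}$ and $q\in\{3,4\}$. Each $s\le4$ is on the side of exactly one of $p,q$. By (S2), terms $s$ and $s+4$ of $\sum_s\Delta_{sp}^\top\Delta_{sq}$ cancel. This leaves
$$\Delta_{qp}^\top+\Delta_{pq}+\Delta_{9p}^\top\Delta_{9q}=0. \tag{6}$$
Apply (6) and (S3) to $(p,q)=(1,4),(2,4),(2,3),(1,3)$ in turn. We obtain
$$\Delta_{14}=\Delta_{24}=-Z,\qquad \Delta_{42}=\Delta_{32}=Z^\top,$$
and then (5). In particular,
$$\Delta_{31}=\Delta_{32}=\Delta_{41}=\Delta_{42}=Z^\top,\qquad(\Delta_{91},\dots,\Delta_{94})=(PZ^\top,0,-PZ,0). \tag{7}$$
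Conversely, orthogonality, (S2) and (7) imply (S3), again by (6).

Given $Z$ and a symmetric $\Sigma$, exactly one matrix satisfies (S1), (S2), (7) and $\Delta+\Delta^\top=\Sigma$. Indeed, (S1) and (7) prescribe the strict lower triangle of its leading $4r\times4r$ submatrix, and $\Sigma$ determines the rest of that submatrix. Then (S1), (S2) and (7) prescribe the remaining strict lower triangle, and $\Sigma$ determines all other entries.

Call this matrix $\mathcal L(Z,\Sigma)$. The map $\mathcal L$ is linear, and our requirements are equivalent to
$$\Delta-\mathcal L(Z,-\Delta^\top\Delta)=0 .$$
The derivative in $\Delta$ at the origin is the identity. The implicit function theorem completes the proof. ∎

Row constraints on $Z$ are column constraints on $\Delta_{31}$. By (5), column constraints on the stack of $Z$ and $ZPZ$ are column constraints on the third block column of $\Delta$. Neither translation increases the number of normals.

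### A.3 Quadratically Many Squarings in One Product

Fix $k\ge2$. Put $T=k^2$, $\nu=6k+1$ and $\omega=e^{2\pi i/\nu}$. Call a map on complex $\nu\times\nu$ matrices *simple* if it is built from the following operations by a number of sums and compositions bounded independently of $k$:

- left or right multiplication by a constant matrix;
- entrywise complex conjugation;
- *masking*, which sets a fixed collection of entries to zero.

**The basis.** For $g=(a,b)\in\mathbb Z^2$, define
$$E(g)e_j=\omega^{bj}e_{j+a},\qquad j\in\mathbb Z_\nu .$$
These matrices, indexed by $g$ modulo $\nu$, form a basis of all $\nu\times\nu$ matrices. Write $\doteq$ for equality up to a scalar of modulus one. Then $E(g)E(h)\doteq E(g+h)$.

Let $\mathsf F=\nu^{-1/2}(\omega^{jl})_{j,l}$ and $\mathsf C=\operatorname{Diag}(\omega^{j^2(\nu+1)/2})$. Checking on $E(1,0)$ and $E(0,1)$ gives
$$\overline{E(a,b)}=E(a,-b),\qquad \mathsf FE(a,b)\mathsf F^{-1}\doteq E(-b,a),\qquad \mathsf CE(a,b)\mathsf C^{-1}\doteq E(a,a+b).$$
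Hence the antilinear map $\mathcal S(X)=(\mathsf{CF})\overline X(\mathsf{CF})^{-1}$ satisfies
$$\mathcal S(E(g))\doteq E(\sigma g),\qquad \sigma(a,b)=(b,a+b).$$
Both $\mathcal S$ and its inverse are simple, and $\mathcal S^{-2}$ is complex linear.

The matrix $E(a,b)$ is supported on cyclic diagonal $a$. Masking therefore selects the basis coefficients with prescribed values of $a$. Masking after conjugation by $\mathsf F$ selects prescribed values of $b$. It follows that the coefficient projection $\mathcal P_G$ onto the box
$$G=\{(a,b):0\le a<k,\ |b|\le k\}$$
is simple. So is the coefficient projection $\mathcal P_0$ onto $E(0)=I$.

**The order.** Let $\varphi=(1+\sqrt5)/2$ and $\eta(a,b)=a+\varphi b$. Then $\eta$ is injective on $\mathbb Z^2$, and
$$\sigma^2=1+\sigma,\qquad \eta(\sigma g)=\varphi\,\eta(g). \tag{8}$$
List the lattice points of the strip $0\le a<k$ as $(g_t)_{t\in\mathbb Z}$, in increasing order of $\eta$, with $g_0=0$. Each half-open interval of length $\varphi$ contains exactly $k$ of their $\eta$-values. Thus $g_{t+k}=g_t+(0,1)$. In particular, $g_T=(0,k)$ and $g_0,\dots,g_T\in G$.

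The step $g_{t+1}-g_t$ depends only on the first coordinate of $g_t$. Its $\eta$-value lies in $(0,\varphi]$, so its second coordinate has absolute value at most $1+(k-1)/\varphi\le k$.

The three-distance theorem [16] states that, for irrational $\alpha$, the points $0,\alpha,\dots,(k-1)\alpha$ divide $\mathbb R/\mathbb Z$ into arcs of at most three lengths. Apply it with $\alpha=1/\varphi$. Since $\eta$ is injective, there are at most three different steps $u_i$. Let $\mathcal M_i$ be the mask retaining the diagonals whose step is $u_i$. Then
$$\mathcal N(X)=\sum_iE(u_i)\,\mathcal M_i(X)$$
is simple, and $\mathcal N(E(g_t))\doteq E(g_{t+1})$.

**The system.** For $\tau\in\mathbb C$, consider the following conditions on $X$:
$$\begin{gathered}X=\mathcal P_GX,\qquad \mathcal P_0X\text{ is real and nonnegative},\\
\mathcal N\,\mathcal P_G\,\mathcal S^{-2}\big(X\,\mathcal S(X)\big)=X-\mathcal P_0X+\tau E(g_T).\end{gathered} \tag{9}$$

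**Lemma 4.** *For $\tau=0$, the only solution of (9) is $X=0$. The pairs $(X,\tau)$ solving (9) with $X$ near $0$ form a continuous curve $(X(\xi),\tau(\xi))$, parametrized by small $\xi\ge0$ and starting at $(0,0)$. On this curve, $\mathcal P_0X(\xi)=\xi I$, the function $|\tau(\xi)|$ is strictly increasing, and*
$$|\tau(\xi)|\le(2\xi)^{2^T}.$$

*Proof.* Write $X=\sum_tx_tE(g_t)$, with $x_t=0$ when $g_t\notin G$. For $g_t\in G$, the coefficient of $E(g_t)$ in $\mathcal S^{-2}(X\mathcal S(X))$ is a sum of unit multiples of $x_s\overline{x_{s'}}$. By (8), the sum is over $g_s,g_{s'}\in G$ with
$$(g_s-g_t)+\sigma(g_{s'}-g_t)\equiv0\pmod\nu .$$
Both coordinates on the left have absolute value at most $5k<\nu$, so this is an equality in $\mathbb Z^2$. Applying $\eta$ gives
$$\eta(g_s)+\varphi\,\eta(g_{s'})=(1+\varphi)\,\eta(g_t).$$
Therefore either $s=s'=t$, or $t$ lies strictly between $s$ and $s'$.

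The left side of the last equation in (9) is consequently $\sum_tf_t(x)E(g_{t+1})$. Here $f_t=0$ for $g_t\notin G$, and otherwise
$$f_t(x)=c_t|x_t|^2+\sum_{\min(s,s')<t<\max(s,s')}c_{tss'}\,x_s\overline{x_{s'}},\qquad |c_t|=1,\quad|c_{tss'}|\le1. \tag{10}$$
The points of $G$ and their successors have $0\le a<k$ and $|b|\le2k$, so distinct ones remain distinct modulo $\nu$. Comparing coefficients in (9) gives
$$f_{-1}=0,\qquad f_{T-1}=x_T+\tau,\qquad f_t=x_{t+1}\quad(t\ne-1,T-1). \tag{11}$$

Suppose $x\ne0$. If $t$ is the largest index in its support, then $f_t=c_t|x_t|^2\ne0$ and $x_{t+1}=0$. By (11), $t=T-1$ and $\tau\ne0$. This proves the first assertion. If instead $t$ is the smallest index in the support, then $f_{t-1}=0$ and $x_t\ne0$. Since $t\le T-1$, (11) forces $t=0$.

Conversely, if $x$ is supported in $\{0,\dots,T-1\}$, the equations in (11) with $t<0$ or $t\ge T$ hold automatically. So (9) is equivalent to this support condition together with
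$$x_0=\xi\ge0,\qquad x_{t+1}=f_t(x)\quad(0\le t<T-1),\qquad \tau=f_{T-1}(x).$$
The $f_t$ are homogeneous quadratics in the real and imaginary parts of $x$. By the analytic implicit function theorem, the small solutions lie on a curve that is real analytic in $\xi$ near $0$. The analytic function $|\tau(\xi)|^2$ vanishes at $0$ and is positive for small $\xi>0$. It is therefore strictly increasing on some interval $[0,\xi_1]$.

Finally, let $\mu_t=\max\{|x_t|,\dots,|x_{T-1}|,|\tau|\}$, so that $\mu_T=|\tau|$. Every cross term of $f_s$ contains a variable of index greater than $s$. Hence
$$\mu_{t+1}=\max_{t\le s<T}|f_s(x)|\le\mu_t^2+T^2\mu_0\,\mu_{t+1}.$$
For small $\xi$ we have $T^2\mu_0\le1/2$, and so $\mu_{t+1}\le2\mu_t^2$. In particular, $\mu_1<\mu_0$ unless $x=0$, which gives $\mu_0=\xi$. Iterating yields $2\mu_T\le(2\xi)^{2^T}$. ∎

### A.4 Proof of the Theorem

**Encoding the system.** Represent a complex matrix $X$ by the real matrix
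$$\begin{bmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{bmatrix}.$$
A real matrix has this form exactly when it commutes with the representation of $iI$. Complex conjugation becomes multiplication on both sides by $\operatorname{Diag}(I,-I)$.

Introduce one unknown for $X$, and one for each intermediate result in this commutation condition and in (9). This gives real $2\nu\times2\nu$ unknowns $X_1,\dots,X_s$, where $s$ is bounded by an absolute constant. Each is a continuous function of $X$ that vanishes at $0$. There is one nonlinear relation, say $X_aX_b=X_c$, and a bounded number of linear relations of two kinds.

- Left multiplications, sums, masks, and prescribed values or signs of entries act separately on each column of the vertical stack of the $X_i$.
- Right multiplications act separately on each row of their horizontal concatenation.

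Each relation uses $O(\nu)$ normals. For example, a mask requires either $X_i(j,l)=X_{i'}(j,l)$ or $X_i(j,l)=0$, and neither normal depends on $l$.

Form a block matrix $Z$, with block indices $0,1,\dots,s,*$, by setting
$$Z_{0i}=Z_{ii}=Z_{i0}=X_i\quad(1\le i\le s),\qquad Z_{0*}=X_a,\qquad Z_{*0}=X_b,$$
and setting all other blocks to zero. Row and column constraints with $O(\nu)$ normals enforce this pattern. Relations of the first kind become constraints on block column $0$, and those of the second kind become constraints on block row $0$. If $P$ selects block $*$, the nonlinear relation is
$$(ZPZ)_{00}=Z_{c0},$$
which consists of column constraints on the stack of $Z$ and $ZPZ$.

Translate all these constraints by Lemma 3, add (S1)–(S4), and scale the normals down if necessary. We obtain a system $U\Delta+\beta(\tau)\ge0$ with $n=O(k)$ and $L=O(k)$. The matrix $U$ does not depend on $\tau$. The parameter $\tau$ enters only through the real and imaginary parts of $\tau E(g_T)$, so
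$$|\beta(\tau)-\beta(0)|\le|\tau| .$$

**Choosing the parameters.** There is an absolute constant $C_0$ with $10n+L\le C_0k$. For $K\ge2C_0$, take $k=\lfloor K/C_0\rfloor$. Then $T\ge cK^2$ with $c=1/(4C_0^2)$.

Choose $\gamma$ small enough for Lemma 2, and so that $|\Delta|\le\gamma$ places $\Delta$, $Z$ and $X$ in the neighborhoods of Lemmas 3 and 4. This is possible because the entries of $Z$, including the real and imaginary parts of $X$, are entries of $\Delta$.

Let $Z_\xi$ encode $X(\xi)$, and put $\Delta_\xi=\Delta(Z_\xi)$. By continuity, there is $\xi_0\in(0,1/2]$ such that $|\Delta_\xi|\le\gamma$ for all $\xi\le\xi_0$. For these $\xi$,
$$\mathcal O\big(\beta(\tau(\xi))\big)=\{\Delta_\xi\}.$$
Indeed, any member encodes a small solution $X(\xi')$ with $\tau(\xi')=\tau(\xi)$. Strict monotonicity gives $\xi'=\xi$, and Lemma 3 then determines $\Delta$.

Set $\theta_\xi=\theta(\beta(\tau(\xi)))$. By Lemma 2(b), this model is regular, identifiable and $\varepsilon$-accurate. We have $\Delta_0=0$. We also have $|\Delta_\xi|\ge\xi$, because one block of $Z_\xi$ represents $\mathcal P_0X(\xi)=\xi I$. Lemmas 2(c) and 4 now give
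$$\operatorname{dist}(\theta_0,\theta_\xi)\ge\xi/8,\qquad \operatorname{gap}(\theta_0,\theta_\xi)\le(2\xi)^{2^T}\le(2\xi)^\Lambda .\qquad∎$$

To add an annotator with a strictly positive invertible confusion matrix $A$, give it the matrix $AQ(\Delta_\xi)$ in $\theta_\xi$. This matrix is column-stochastic for small $\xi$. The proofs of identifiability and of both inequalities are unchanged.

## B Proof of Theorem 2

**Lemma 5** (Kollár [12, Theorem 4]). *Let $\Phi$ be the maximum of finitely many real polynomials of degree at most $e$ in $v$ variables. Suppose $\Phi>0$ on a punctured neighborhood of $0$. Then there is $c'>0$ such that, near $0$,*
$$\Phi(x)\ge c'\,\|x\|_2^{\,b\,e^v},\qquad b=\binom{v-1}{\lfloor(v-1)/2\rfloor}.$$

Put $F_m=A_mD^{1/2}$, let $F=HD^{1/2}$ be their stack, and define
$$\Phi(Q)=\max\Big\{|QQ^\top-I|,\ \max_{i,j}\big(-(FQ)_{ij}\big)\Big\}.$$

**Reduction to $\Phi$.** We claim that (2) holds for a given $\lambda\ge1$ whenever
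$$\Phi(Q)\ge c'|Q-I|^\lambda\quad\text{near }I. \tag{12}$$
By compactness and identifiability, the gap is bounded away from zero wherever the distance is. It therefore suffices to consider $\theta'$ near $\theta$, after a permutation.

Let $\rho=\operatorname{gap}(\theta,\theta')$ and $Q_m=F_m^{-1}A'_mD'^{1/2}$. The $Q_m$ are near $I$, and $Q_mQ_\ell^\top=I+O(\rho)$ for $m\ne\ell$. Comparison with a third index gives $Q_m=Q_1+O(\rho)$. Hence $Q_1Q_1^\top=I+O(\rho)$. Since $F_mQ_m\ge0$, we obtain $\Phi(Q_1)=O(\rho)$.

By (12), $|Q_m-I|=O(\rho^{1/\lambda})$ for every $m$. The parameters are locally Lipschitz functions of the matrices $F_mQ_m$, whose column sums are the square roots of the prior probabilities. This proves the claim.

**The general case.** Suppose $\Phi(Q)=0$. The matrices $F_mQ$ are then nonnegative and invertible. They share the column-sum vector $Q^\top\sqrt d$, which is positive and has Euclidean norm one. Normalizing their columns, and taking the squared column sums as the prior, gives a model with the co-occurrences of $\theta$. By identifiability, $Q$ is a permutation matrix.

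Thus $I$ is an isolated zero of $\Phi$. Lemma 5, with $v=K^2$ and $e=2$, gives (12) with $\lambda=4^{K^2}$.

**The scattered case.** Suppose (1) holds but (12) fails for $\lambda=1$. There are then matrices $Q_i=I+t_iS_i$ with $|S_i|=1$, $t_i\downarrow0$ and $\Phi(Q_i)=o(t_i)$. A limit point $S$ of the $S_i$ is nonzero and skew-symmetric, and $(FS)_{ij}\ge0$ wherever $F_{ij}=0$. Hence $F(I+tS)\ge0$ for small $t>0$.

Put $y_j=D^{1/2}Se_j$, whose $j$th entry is zero. Applying (1) to $\sqrt{d_j}\,e_j+ty_j$ gives
$$\sqrt{d_j}+t\,\mathbf 1^\top y_j\ge\sqrt{d_j+t^2\|y_j\|_2^2}.$$
So $\mathbf 1^\top y_j\ge0$, with strict inequality when $y_j\ne0$. But skew-symmetry gives
$$\sum_j\sqrt{d_j}\,\mathbf 1^\top y_j=\sqrt d^{\,\top}S\sqrt d=0 .$$
All $y_j$ therefore vanish, contradicting $S\ne0$. ∎

## C Proof of Corollary 1

(a) If a pair labels $N'$ items, then
$$\mathbb E\,\mathrm{KL}(\hat R\,\|\,R)\le\mathbb E\,\chi^2(\hat R\,\|\,R)\le K^2/N' .$$
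The criterion is thus $O_P(1/N)$ at $\theta$, and hence also at $\hat\theta$. Pinsker's inequality and the triangle inequality give $\operatorname{gap}(\theta,\hat\theta)=O_P(N^{-1/2})$. Now apply Theorem 2.

(b) We use Le Cam's two-point argument. Take $\xi=\frac12N^{-1/\Lambda}$, which is at most $\xi_0$ for large $N$. For every pair, the response distributions under $\theta_0$ and $\theta_\xi$ are within $1/(2N)$ in total variation. Couple the two runs of the procedure item by item. Their outputs then agree with probability at least $1/2$.

The two models are at distance at least $N^{-1/\Lambda}/16$. A common output is therefore at distance at least $N^{-1/\Lambda}/32$ from one of them. The two error probabilities sum to at least $1/2$.

(c) Let $a_y,b_y,c_y$ be the columns of the three confusion matrices. The joint response distribution is
$$\mathcal T=\frac1K\sum_ya_y\otimes b_y\otimes c_y .$$
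For two $\varepsilon$-accurate models, put $\Delta_*=\sum_m\|A_m-A'_m\|$ and expand
$$K(\mathcal T-\mathcal T')=\sum_y\Big[(a_y-a'_y)\otimes b_y\otimes c_y+a'_y\otimes(b_y-b'_y)\otimes c_y+a'_y\otimes b'_y\otimes(c_y-c'_y)\Big].$$
Replacing every undifferenced factor by $e_y$ changes this array by at most $2\varepsilon\Delta_*$ in the norm $\|\cdot\|$. After the replacement, the distinct cells $(i,y,y)$, $(y,i,y)$ and $(y,y,i)$, for $i\ne y$, hold the off-diagonal entries of the matrices $A_m-A'_m$. These entries have total absolute value at least $\Delta_*/2$, because each column sums to zero. Therefore
$$K\|\mathcal T-\mathcal T'\|\ge(\tfrac12-2\varepsilon)\Delta_*\ge\tfrac14\operatorname{dist}(\theta,\theta').$$

Choose the $\varepsilon$-accurate model whose tensor is closest to the empirical tensor $\hat{\mathcal T}$. Its error is at most $8K\|\hat{\mathcal T}-\mathcal T\|$, and $\mathbb E\|\hat{\mathcal T}-\mathcal T\|\le\sqrt{K^3/N}$. ∎

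## D Proof of Theorem 3

The two inequalities follow from Lemma 2(c) and Sec. A.4. We prove uniqueness for sufficiently small $\gamma$, with $K$ and $U$ fixed. Here $H_0$ is the stack of the $\bar A_m$ at $\tau=0$. Since $H_0$ has rank $K$, every NMF of inner dimension $K$ has the form
$$H_0H_0^\top=(H_0Q)(H_0Q')^\top,\qquad Q^\top Q'=I .$$

**Localization.** Scale the columns so that $Y=\bar A_1Q$ and $Y'=\bar A_1Q'$ have equal column sums. The squares of these sums total $\mathbf 1^\top\bar A_1\bar A_1^\top\mathbf 1=K$, so $Y$ and $Y'$ are bounded. As $\gamma\to0$, any limit consists of nonnegative square matrices with $YY'^\top=I$ and equal column sums. Both must be the same permutation matrix. For small $\gamma$, we may therefore permute columns so that $Q$ and $Q'$ are as close to $I$ as desired.

**The pins.** The diagonals of $Y$ and $Y'$ are positive. If rows $i,j$ of $\bar A_1$ are orthogonal, it follows that $Y_{ij}=Y'_{ij}=0$. After rescaling, $Q=Q_0\oplus I$ and $Q'=Q'_0\oplus I$, with $WQ_0\ge0$ and $WQ'_0\ge0$.

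Both images of a pin are positive on its support. Every position outside that support belongs to the support of an orthogonal pin, so both images vanish there. As in Lemma 2, the images of $p_{ja}$ and $q_{jb}$ under $Q_0$ have a common value $\alpha$ at their common position. Their images under $Q_0'$ have a common value $\alpha'$ there, and $\alpha\alpha'=p_{ja}\cdot q_{jb}=1$.

Rescale each column so that $\alpha=\alpha'=1$. Both matrices now fix all pins. Together with $Q_0^\top Q_0'=I$, this gives
$$Q=Q(\Delta),\qquad Q'=Q(\Delta'),\qquad \Delta^\top+\Delta'+\Delta^\top\Delta'=0 .$$
By (3), both $\Delta$ and $\Delta'$ satisfy all the linear constraints, including $|\Delta|,|\Delta'|\le\gamma$.

**The chain.** The cancellation behind (6) now yields
$$\Delta_{qp}^\top+\Delta'_{pq}+\Delta_{9p}^\top\Delta'_{9q}=0,\qquad p\in\{1,2\},\quad q\in\{3,4\}.$$
Put $Z=\Delta_{31}^\top$. The four substitutions in Lemma 3 give $\Delta_{qp}=Z^\top$ for these $p,q$, together with
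$$\Delta'_{23}=-Z,\qquad \Delta'_{13}=ZPZ-Z .$$
Thus $Z$ satisfies its row constraints through $\Delta$ and its column constraints through $\Delta'$. It encodes a solution of (9) with $\tau=0$, so $Z=0$ by Lemma 4. By symmetry, $\Delta'_{31}=0$ too. Consequently, both $\Delta$ and $\Delta'$ satisfy (7) with $Z=0$.

Let $\Sigma=\Delta^\top+\Delta'$. By (S4), the diagonal entries of both matrices are at most $|\Sigma|$ in absolute value. The strict lower triangles of their leading $4r\times4r$ submatrices vanish, so the corresponding upper entries are also bounded by $|\Sigma|$. Conditions (S1), (S2) and (7) then bound all strictly lower entries by $|\Sigma|$. All remaining entries are at most $2|\Sigma|$. Therefore
$$\max(|\Delta|,|\Delta'|)\le2|\Sigma|=2|\Delta^\top\Delta'|\le2n\gamma\max(|\Delta|,|\Delta'|).$$
For $2n\gamma<1$, this forces $\Delta=\Delta'=0$. ∎
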